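\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\ft}{\mathfrak{t}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\set}{set}
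\newcommand{\itparagraph}[1]{\medskip\noindent\textit{#1}~~}
\renewcommand{\paragraph}[1]{\bigskip\noindent\textbf{#1}~~}
\setlist[itemize]{leftmargin=20pt,label=$\triangleright$}
\setlist[enumerate]{leftmargin=28pt,label=\textup{(\alph*)}}

\title{The Exact Extent of Union-Closedness in Language Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every countable collection of languages is generatable in the limit \cite{KM24}. Hanneke, Karbasi, Mehrotra, and Velegkas \cite{HKMV25} constructed an uncountable generatable collection that ceases to be generatable when countably many languages are added to it. We prove that this happens for \emph{every} uncountable generatable collection that is Borel or, more generally, analytic. Among such collections, the countable ones therefore have no proper union-closed extension on which generation is possible.

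For randomized generators there is a proper extension, and we determine the largest one. It consists of the countable unions of collections with no infinite ladder, a one-sided threshold pattern. All of these are generatable with probability one. For every other analytic collection, adding countably many languages brings the best success probability down to at most $1/2$, and to exactly $1/2$ if the collection was generatable.

We also treat arbitrary collections. The least size of a generatable collection that can be spoiled by a countable one is the bounding number $\fb$. If a collection with eventually unbounded closure can be spoiled by any generatable collection, then it can be spoiled by a countable one. Finally, there is an uncountable collection that no generatable collection spoils, so analyticity cannot be dropped from the two characterizations.
\end{abstract}

\tableofcontents

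\section{Introduction}

Suppose that we know how to generate new strings from each of two collections of languages, and we are then shown examples without being told which collection they come from. In classification, this kind of uncertainty is harmless, because labeled data reveal which of two learners is doing well. A generator sees only positive examples. When one of its outputs has not appeared in the data, the output may be wrong or may simply be late. This paper determines how widespread the resulting obstruction is.

\paragraph{Language Generation in the Limit.}
In the model of Kleinberg and Mullainathan \cite{KM24}, an adversary selects an infinite language $K$ from a known collection $\cL$ and lists its strings in any order. After each string the generator makes a guess, and it succeeds if all but finitely many guesses are members of $K$ that have not been listed yet. In contrast to identification in Gold's model \cite{Gol67}, this can be achieved for every countable $\cL$. Li, Raman, and Tewari \cite{LRT25} extended the study to uncountable collections. They called generation \emph{uniform} when the time of the last mistake is bounded in terms of $\cL$, and \emph{non-uniform} when the bound may also depend on $K$.

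Countable collections are closed under unions, but generatable collections are not. Hanneke, Karbasi, Mehrotra, and Velegkas \cite{HKMV25} found two non-uniformly generatable collections whose union is not generatable. In the strongest form of their theorem, one collection is countable, and the other is the uniformly generatable collection of all languages that contain the negative integers. Bai, Panigrahi, and Zhang \cite{BPZ26} obtained a counterexample of the same kind.

\paragraph{Our Main Questions.}
The uncountable collection in \cite{HKMV25} is very rich: it realizes every subset of the positive integers. One could hope that a structural restriction, such as finite VC dimension, would make it safe to add countably many languages.
\begin{itemize}
\item \textbf{Q1.} \textit{Which collections remain generatable whenever countably many languages are added?}
\end{itemize}
The proof in \cite{HKMV25} treats deterministic generators. By tossing a coin to choose between two generators, one always succeeds on the union with probability at least $1/2$.
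\begin{itemize}
\item \textbf{Q2.} \textit{When can randomization do better than this coin toss?}
\end{itemize}
Finally, the pair in \cite{HKMV25} is minimal in that its two members cannot both be countable, or both be uniformly generatable. This leaves other reductions open.
\begin{itemize}
\item \textbf{Q3.} \textit{How small can the uncountable member be? Can one member be both countable and uniformly generatable, if the other is an arbitrary generatable collection?}
\end{itemize}

\subsection{Our Contributions}

We answer the first two questions for all \emph{analytic} collections, and the third for arbitrary collections. Analyticity is a regularity condition that places no bound on any combinatorial dimension. It holds for every Borel collection, and so for every collection specified by membership conditions with quantifiers over strings and integers. In particular, it holds for the collections in \cite{HKMV25}.

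\begin{itemize}
\item \textbf{Every Uncountable Analytic Collection Gives a Counterexample:}
For each such $\cL$ there is a countable $\cC$ for which $\cL\cup\cC$ is not generatable (Theorem~\ref{thm:det}). The languages of $\cC$ can even be taken to have pairwise finite intersections. The answer to \textbf{Q1} is thus ``exactly the countable ones.''

\item \textbf{A Dichotomy for Randomized Generators:}
If $\cL$ is a countable union of ladder-free collections, then $\cL\cup\cC$ is generatable with probability one for every countable $\cC$. For every other analytic $\cL$, some countable $\cC$ makes it impossible to exceed probability $1/2$ (Theorem~\ref{thm:rand}). This answers \textbf{Q2}. The first case includes uncountable collections, so randomization enlarges the range of union-closedness.

\item \textbf{Minimal Counterexamples:}
The least size of a generatable collection that has a non-generatable union with a countable collection is the bounding number $\fb$. A countable, uniformly generatable collection belongs to no counterexample at all. These statements answer \textbf{Q3}. We also give an uncountable collection that belongs to no counterexample, which shows that the first two results need a regularity hypothesis (Theorem~\ref{thm:min}).
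\end{itemize}

\noindent\textbf{Technical Novelty.}
Earlier arguments design the two collections together. Here one collection is given, and we know only that it is analytic and large.

\itparagraph{Idea 1 (Extracting the Second Collection from the First).}
Every uncountable collection has an infinite sequence of strings in which no term is implied by the earlier ones. We turn such sequences into new languages. A generator that handles a new language must eventually predict a later term, and some language of the original collection refutes the prediction.

\itparagraph{Idea 2 (Diagonalizing over Codes).}
Infinitely many refutations must be carried out by a single language of $\cL$, although $\cL$ need not be closed under limits. We build a code for the target together with its enumeration, after discarding all regions of the code space that describe too few languages.

\itparagraph{Idea 3 (Averaging in the Absence of Ladders).}
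Against a randomized generator, the adversary has to refute a whole block of predictions at once, and a ladder allows this. If there is no ladder, a convexity argument gives one output distribution that is almost entirely valid for all consistent languages simultaneously.

\subsection{Related Work}

\noindent\textbf{Unions of Generatable Collections.}
The closest results are Theorems 3.1 and 3.2 of \cite{HKMV25} and the counterexample of \cite{BPZ26}. Our lower bounds follow the outline of the diagonalization in \cite{HKMV25}, which alternates between provoking a mistake and completing the enumeration. Earlier, \cite{LRT25} proved that finite unions of uniformly generatable collections are generatable and that countable unions need not be. Union-closedness is sensitive to the model. In metric spaces it can fail for two uniformly generatable collections \cite{LRT26}, whereas it holds for countable unions if examples arrive in a fixed global order \cite{PWZ26}.

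\smallskip
\noindent\textbf{Characterizations of Generation.}
Uniform and non-uniform generation were characterized in \cite{LRT25}, and countable collections are non-uniformly generatable \cite{LRT25,CP25}. Li, Han, Jiang, and Gao \cite{LHJG26} recently characterized generation in the limit by the existence of compatible finite witnesses. They note that witnesses for two collections may be incompatible with each other. Our questions ask when this is unavoidable, and we use their theorem for our third result. The eventually unbounded closure property, which appears in that result, also characterizes certifiable generation \cite{MPVZ26}.

\smallskip
\noindent\textbf{Randomization and Inductive Inference.}
Randomized generators have been used to improve the density of the generated strings \cite{CLSWZ26}, and \cite{HKMV25} shows that they fail on the collection of all languages. For identification of functions, failure of union-closedness is classical \cite{BB75}, as are thresholds in the success probability \cite{Pit89}. The sequences in Idea~1 are those that define infinite \emph{elasticity} \cite{Wri89,MSW91}, and Lemma~\ref{lem:elastic} is a standard argument about that notion.

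\smallskip
\noindent\textbf{Tools from Logic and Analysis.}
The pruning in Idea~2 is a standard device of descriptive set theory; see \cite{Kec95,Sol94}. Ladders are an infinite, one-sided version of the threshold patterns of learning theory \cite{ALMM19}. The link between such patterns and convex approximation goes back to Grothendieck's double limit criterion \cite{Gro52}; see \cite{Ben14}. Towers, which we use in Section~\ref{sec:proof-min}, are a well-known source of uncountable sets with strong covering properties; see, \textit{e.g.}, \cite{MT10}.

\section{Preliminaries}

\noindent\textbf{Notation.}~~
Let $\N=\{1,2,\dots\}$ and $[k]=\{1,\dots,k\}$. The domain $\cX$ is countably infinite, and we identify it with $\N$ when an order is needed. A \emph{language} is an infinite subset of $\cX$, and a \emph{collection} is a set of languages. An \emph{enumeration} of $K$ lists each of its elements exactly once, and $S_t$ is the set of the first $t$ entries, with $S_0=\emptyset$. A \emph{history} is a finite sequence $u$ of distinct strings, and $\set(u)$ is its set of entries. Allowing repetitions changes none of our results, since a generator can delete them. We write $A\subseteq^* B$ if $A\setminus B$ is finite.

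\paragraph{Language Generation in the Limit.}
A \emph{generator} is any map $\cG$ from histories to $\cX$. No computability is required.

\begin{definition}[Generation in the Limit \cite{KM24,LRT25}]
On an enumeration $x_1,x_2,\dots$ of $K$, the generator is \emph{correct in round $t$} if $\cG(x_1,\dots,x_t)\in K\setminus S_t$. It \emph{succeeds} if it is correct in all rounds from some round $t^*$ on. A collection is \emph{generatable} if one generator succeeds on every enumeration of each of its languages. It is \emph{non-uniformly generatable} if, moreover, $t^*$ can be chosen to depend only on the language, and \emph{uniformly generatable} if $t^*$ can be chosen constant.
\end{definition}

A \emph{randomized generator} assigns to each history $u$ an $\cX$-valued random variable $\cG(u)$. These variables are defined on one probability space and may be arbitrarily correlated. The target and its enumeration are fixed independently of this randomness.

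\begin{definition}[Optimal Success Probability]
For a nonempty collection $\cL$, let
\[
p(\cL)=\sup_{\cG}\ \inf_{K\in\cL}\ \inf_{E\text{ enumerates }K}\ \Pr[\cG\text{ succeeds on }E],
\]
where $\cG$ ranges over randomized generators. A collection is \emph{almost surely generatable} if one $\cG$ succeeds with probability one on every enumeration of each of its languages.
\end{definition}

\paragraph{Closures and Witnesses.}
For finite $S$, put $\cl_\cL(S)=\bigcap\{L\in\cL:S\subseteq L\}$. Here and below, the intersection of the empty family is $\cX$.

\begin{definition}[Eventually Unbounded Closure \cite{LRT25}]
A collection $\cL$ has the \emph{EUC property} if every $K\in\cL$ has a finite subset $S$ for which $\cl_\cL(S)$ is infinite.
\end{definition}

Uniformly generatable collections have the EUC property \cite{LRT25}. We need the next result only in Section~\ref{sec:proof-min}.

\begin{theorem}[{\cite[Theorem 2.3]{LHJG26}}]\label{thm:witness}
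A collection $\cL$ is generatable if and only if one can assign a finite set $W(L)\subseteq L$ to each $L\in\cL$ so that, for every finite $S\subseteq\cX$, the following set is infinite:
\[
\Gamma(S)=\bigcap\{L\in\cL: W(L)\subseteq S\subseteq L\}.
\]
\end{theorem}

We call $(W,\Gamma)$ a \emph{witness system} for $\cL$. By definition, $S\subseteq\Gamma(S)$, and $\Gamma(S)\subseteq L$ whenever $L\in\cL$ and $W(L)\subseteq S\subseteq L$.

\paragraph{Analytic Collections and Small Cardinals.}
Give $2^\cX$ and $\N^\N$ their product topologies. A nonempty collection is \emph{analytic} if it is the image of a continuous map $\N^\N\to2^\cX$. Borel collections are analytic, and analytic collections are closed under countable unions \cite[Section 14]{Kec95}.

A set of functions $\N\to\N$ is \emph{bounded} if there is a function $g$ such that each $f$ in the set satisfies $f(i)\le g(i)$ for all but finitely many $i$. The \emph{bounding number} $\fb$ is the least size of an unbounded set. A \emph{tower} of length $\kappa$ is a sequence $(Y_\alpha)_{\alpha<\kappa}$ of infinite subsets of $\N$ such that $Y_\beta\subseteq^*Y_\alpha$ for $\alpha<\beta$, and no infinite $M$ satisfies $M\subseteq^*Y_\alpha$ for all $\alpha$. Towers exist, their least length $\ft$ is a regular cardinal, and $\aleph_1\le\ft\le\fb\le2^{\aleph_0}$ \cite[Sections 2 and 6]{Bla10}. We use no axioms beyond ZFC.

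\section{Our Results and Technical Overview}

\subsection{Non-Closure for Every Uncountable Analytic Collection}

Our first result replaces the particular uncountable collection of \cite[Theorem 3.2]{HKMV25} by an arbitrary analytic one.

\begin{theorem}\label{thm:det}
Let $\cL$ be an analytic collection. Then $\cL\cup\cC$ is generatable for every countable collection $\cC$ if and only if $\cL$ is countable. If $\cL$ is uncountable, generatability fails for a countable $\cC$ in which any two distinct languages have finite intersection.
\end{theorem}

The collection $\cC$ is non-uniformly generatable because it is countable. It is even identifiable in the limit: none of its languages contains another, so it suffices to guess the first consistent language in a fixed list.

\subsection{A Dichotomy for Randomized Generators}

For randomized generators, the dividing line is given by the following pattern.

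\begin{definition}[Ladder]\label{def:ladder}
A sequence $y_1,y_2,\dots$ of distinct strings is a \emph{ladder} for $\cP\subseteq2^\cX$ if, for all $0\le n<m$, some member of $\cP$ contains $y_1,\dots,y_n$ and none of $y_{n+1},\dots,y_m$. A family is \emph{ladder-free} if it has no ladder, and \emph{$\sigma$-ladder-free} if it is a countable union of ladder-free families.
\end{definition}

A single language forms a ladder-free collection. Thus the $\sigma$-ladder-free collections include all countable ones, and they are closed under countable unions.

\begin{theorem}\label{thm:rand}
Let $\cL$ be a collection.
\begin{enumerate}
\item If $\cL$ is $\sigma$-ladder-free, then it is almost surely generatable. Hence so is $\cL\cup\cC$ for every countable $\cC$.
\item If $\cL$ is analytic and not $\sigma$-ladder-free, then $p(\cL\cup\cC)\le1/2$ for some countable $\cC$ in which any two distinct languages have finite intersection. Equality holds if $\cL$ is almost surely generatable.
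\end{enumerate}
\end{theorem}

A generatable analytic collection therefore behaves in one of three ways when the worst countable collection is added to it.

\begin{center}
\begin{tabular}{lcc}
\toprule
The collection $\cL$ is & Union generatable? & Optimal success probability\\
\midrule
countable & yes & $1$\\
uncountable and $\sigma$-ladder-free & no & $1$\\
not $\sigma$-ladder-free & no & $1/2$\\
\bottomrule
\end{tabular}
\end{center}

\noindent
All three cases occur among uniformly generatable collections that are closed in $2^\cX$. A single language gives the first, and Remarks~\ref{rem:middle} and~\ref{rem:pair} give the others. The two theorems also identify the largest union-closed extensions of the theorem of Kleinberg and Mullainathan.

\begin{corollary}
Consider families of analytic collections that contain all countable collections and are closed under finite unions.
\begin{enumerate}
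\item The only such family whose members are all generatable is the family of countable collections.
\item The largest such family whose nonempty members all satisfy $p>1/2$ is the family of analytic $\sigma$-ladder-free collections. It is closed under countable unions, and its members are almost surely generatable.
\end{enumerate}
\end{corollary}

Indeed, together with any member $\cL$, such a family contains the unions $\cL\cup\cC$ supplied by Theorems~\ref{thm:det} and~\ref{thm:rand}.

\subsection{On Minimal Counterexamples and the EUC Property}

Our third result makes no regularity assumption.

\begin{theorem}\label{thm:min}
The following statements hold.
\begin{enumerate}
\item Suppose that $\cL$ has the EUC property and $\cL\cup\cC$ is generatable for every countable $\cC$. Then $\cL\cup\cL'$ is generatable for every generatable $\cL'$.
\item If $\cL$ is generatable and $|\cL|<\fb$, then $\cL\cup\cC$ is generatable for every countable $\cC$. This conclusion fails for some uniformly generatable $\cL$ with $|\cL|=\fb$.
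\item There is a uniformly generatable $\cL$ that is not $\sigma$-ladder-free, and hence is uncountable, such that $\cL\cup\cL'$ is generatable for every generatable $\cL'$.
\end{enumerate}
\end{theorem}

By part (a) and Theorem~\ref{thm:det}, an analytic collection with the EUC property can be joined to every generatable collection if and only if it is countable. In particular, a countable member of a counterexample to union-closedness must violate EUC. Part (c) shows that Theorems~\ref{thm:det} and~\ref{thm:rand}(b) become false if the word ``analytic'' is deleted.

\subsection{Technical Overview}

We describe the arguments informally here and prove them in Section~\ref{sec:proofs}.

\paragraph{Warm-Up: Branches of a Tree.}
Let each language of $\cL$ consist of the negative integers together with the nodes of one infinite branch of the binary tree. This collection is uniformly generatable and has VC dimension one. Add the languages that consist of a finite set and a branch that eventually always turns left. The adversary follows such a branch until the generator names a deeper node on it. It then commits to a path that avoids this node, reveals one more negative integer, and repeats. In the limit it has listed a language of $\cL$, and all the named nodes were mistakes.

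\paragraph{A General Collection.}
The warm-up needs only that no node of a branch is implied by the nodes before it. Sequences with this property exist in every uncountable collection, because only countably many languages are closures of finite sets. However, one refutation might leave only countably many candidate targets, and infinitely many refutations might leave none. We avoid both problems by writing $\cL$ as a continuous image of $\N^\N$ and deleting every cylinder whose image is countable. Each surviving cylinder still describes uncountably many languages, and a shrinking sequence of surviving cylinders converges to a code of a language in $\cL$. There are only countably many cylinders, so we can prepare new languages for all of them before seeing the generator.

\paragraph{What Randomization Changes.}
A randomized generator can spread its guess over many later terms, so that refuting one term achieves little. Along a ladder, the adversary can refute all the likely terms together. If there is no ladder, then after finitely many examples there is an infinite set $M$ of which each consistent language misses only finitely many elements. The generator does not know where the missing elements lie. Nevertheless, compactness and Mazur's theorem give a distribution on $M$ that puts mass at most $2^{-t}$ on them, whichever consistent language is the target.

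\paragraph{Combining Two Generators.}
For Theorem~\ref{thm:min}(a), observe that a witness system for $\cL'$ proposes only countably many infinite sets. We treat these proposals as languages and add them to $\cL$. This attaches a finite test to each proposal. If a sufficiently late proposal passes its test, then an infinite part of it is valid even when the target lies in $\cL$. A race between two counters decides whether to use such a part or a closure in $\cL$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:det}}

We first develop three lemmas that are shared by the two lower bounds.

\begin{definition}[Scheme]
A \emph{scheme} in $\cL$ consists of a nonempty set of finite sequences over $\N$, called \emph{nodes}, and a collection $\cL_s\subseteq\cL$ for each node $s$, with the following properties.
\begin{enumerate}[label=\textup{(S\arabic*)}]
\item If $K\in\cL_s$ and $D\subseteq\cX$ is finite, then some node $s'$ properly extending $s$ satisfies $L\cap D=K\cap D$ for all $L\in\cL_{s'}$.
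\item If each of the nodes $s_1,s_2,\dots$ is properly extended by the next, then some language belongs to every $\cL_{s_k}$.
\end{enumerate}
\end{definition}

\begin{lemma}[Pruning]\label{lem:prune}
Let ``small'' mean either ``countable'' or ``$\sigma$-ladder-free.'' If $\cL$ is analytic and not small, then it has a scheme in which no $\cL_s$ is small.
\end{lemma}

\begin{proof}
In both cases, subcollections and countable unions of small collections are small. Let $\varphi\colon\N^\N\to2^\cX$ be continuous with image $\cL$. For a finite sequence $s$, let $U_s$ be the set of infinite sequences that extend $s$. Let $O$ be the union of those $U_s$ for which $\varphi(U_s)$ is small. This union is countable, so $\varphi(O)$ is small, and the closed set $Z=\N^\N\setminus O$ is nonempty.

Call $s$ a node if $U_s\cap Z\ne\emptyset$, and put $\cL_s=\varphi(U_s\cap Z)$. For a node $s$, the collection $\varphi(U_s)$ is not small. It is contained in $\cL_s\cup\varphi(O)$, so $\cL_s$ is not small.

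For (S1), write $K=\varphi(z)$ with $z\in U_s\cap Z$. By continuity, a sufficiently long prefix $s'$ of $z$ has the required property. For (S2), let $z$ be the infinite sequence extending all the $s_k$. Every neighborhood of $z$ meets the closed set $Z$, so $z\in Z$. Hence $\varphi(z)\in\cL_{s_k}$ for all $k$.
\end{proof}

In the next lemma, a pair $(v,N)$ should be read as a history $v$ on which the generator tends to output an element of $N$.

\begin{lemma}[Diagonalization]\label{lem:diag}
Fix a scheme in $\cL$ and a set $\cR$ of pairs $(v,N)$, where $v$ is a history and $N\subseteq\cX$ is finite. Assume the following.
\begin{quote}
Whenever $s$ is a node and $u$ is a history with $\set(u)$ contained in every language of $\cL_s$, there are $(v,N)\in\cR$ and $K'\in\cL_s$ such that $v$ properly extends $u$, $\set(v)\subseteq K'$, and $N\cap K'=\emptyset$.
\end{quote}
Then there are $K\in\cL$, an enumeration $E$ of $K$, and pairs $(v_k,N_k)\in\cR$ for $k\in\N$, such that the $v_k$ are prefixes of $E$ of strictly increasing length and $N_k\cap K=\emptyset$ for all $k$.
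\end{lemma}

\begin{proof}
We construct nodes $s_k$ and histories $u_k$ such that $\set(u_k)$ is contained in every language of $\cL_{s_k}$. Start with any node $s_1$ and the empty history $u_1$. Phase $k$ has two steps.

\smallskip\noindent\underline{Step A.}
Apply the assumption to $s_k$ and $u_k$, obtaining $(v_k,N_k)\in\cR$ and $K_k\in\cL_{s_k}$.

\smallskip\noindent\underline{Step B.}
Form $u_{k+1}$ by appending to $v_k$ the elements of $(K_k\cap[k])\setminus\set(v_k)$. By (S1), choose a node $s_{k+1}$ properly extending $s_k$ so that all languages of $\cL_{s_{k+1}}$ agree with $K_k$ on
\[
D_k=\set(v_k)\cup N_k\cup[k].
\]
Since $\set(u_{k+1})\subseteq K_k\cap D_k$, the invariant is preserved.

\smallskip
By (S2), some $K\in\cL$ lies in every $\cL_{s_k}$. For each $k$ it agrees with $K_k$ on $D_k$, and therefore
\[
K\cap[k]\subseteq\set(u_{k+1})\subseteq K
\qquad\text{and}\qquad N_k\cap K=\emptyset.
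\]
Each $u_{k+1}$ properly extends $u_k$. The infinite sequence $E$ that extends them all has no repetitions, and the display shows that it lists exactly $K$.
\end{proof}

Following \cite{Wri89,MSW91}, call a sequence $y_1,y_2,\dots$ of distinct strings \emph{elastic} for $\cP$ if, for every $n\ge0$, some member of $\cP$ contains $y_1,\dots,y_n$ but not $y_{n+1}$. An infinite subsequence of an elastic sequence is elastic, and an infinite subsequence of a ladder is a ladder. We sometimes identify a sequence with its set of terms.

\begin{lemma}[The Added Collection]\label{lem:added}
Suppose that each node $s$ of a scheme is given an infinite sequence $Y_s$ of distinct strings. For all nodes $s$ and finite $F\subseteq\cX$, one can choose infinite subsequences $Y_{s,F}$ of $Y_s$ that avoid $F$, so that any two distinct languages of the countable collection
\begin{equation}\label{eq:added}
\cC=\{F\cup Y_{s,F}: s\text{ is a node and }F\subseteq\cX\text{ is finite}\}
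\end{equation}
have finite intersection.
\end{lemma}

\begin{proof}
Visit the countably many pairs $(s,F)$ in an order in which each occurs infinitely often. On a visit to $(s,F)$, select a term of $Y_s$ that is outside $F$, has not been selected for any pair, and comes after all terms already selected for $(s,F)$. Only finitely many terms are forbidden at each visit. The resulting subsequences are pairwise disjoint. Hence, for $(s,F)\ne(s',F')$, the intersection of the corresponding languages is contained in $F\cup F'$.
\end{proof}

Uncountability enters through the following observation.

\begin{lemma}\label{lem:elastic}
Every uncountable collection $\cP$ has an elastic sequence.
\end{lemma}

\begin{proof}
Only countably many sets have the form $\cl_\cP(T)$ with $T$ finite. Choose $K\in\cP$ not of this form. Every finite $T\subseteq K$ then satisfies $T\subseteq\cl_\cP(T)\subsetneq K$. For $n=0,1,\dots$, choose $y_{n+1}\in K\setminus\cl_\cP(\{y_1,\dots,y_n\})$. These strings are distinct. By the definition of the closure, some member of $\cP$ contains $y_1,\dots,y_n$ and omits $y_{n+1}$.
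\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
If $\cL$ and $\cC$ are countable, then $\cL\cup\cC$ is generatable by \cite{KM24}.

Let $\cL$ be uncountable. By Lemmas~\ref{lem:prune} and~\ref{lem:elastic}, it has a scheme in which each $\cL_s$ has an elastic sequence $Y_s$. Let $\cC$ be given by Lemma~\ref{lem:added}. We show that any generator $\cG$ that succeeds on all enumerations of languages in $\cC$ fails on some enumeration of a language in $\cL$.

Let $\cR$ consist of the pairs $(v,\{\cG(v)\})$. To check the assumption of Lemma~\ref{lem:diag}, take $s$ and $u$ as there. Put $F=\set(u)$, and write $Y_{s,F}=(y_1,y_2,\dots)$. The sequence $(u,y_1,y_2,\dots)$ enumerates a language of $\cC$. Hence $\cG$ is correct on $v=(u,y_1,\dots,y_n)$ for some $n\ge1$, which means that $\cG(v)=y_m$ for some $m>n$. Since $Y_{s,F}$ is elastic for $\cL_s$, some $K'\in\cL_s$ contains $y_1,\dots,y_{m-1}$ and omits $y_m$. It also contains $F$, as do all languages of $\cL_s$. Thus $\set(v)\subseteq K'$ and $\cG(v)\notin K'$.

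Lemma~\ref{lem:diag} now yields an enumeration of a language $K\in\cL$ on which $\cG$ outputs a string outside $K$ infinitely often.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rand}}

\noindent\textbf{The Lower Bound.}~~
We prove a stronger statement, which concerns individual rounds.

\begin{theorem}\label{thm:rounds}
Let $\cL$ be analytic and not $\sigma$-ladder-free. There is a countable $\cC$, in which distinct languages have finite intersection, such that every randomized generator $\cG$ satisfies
\[
\liminf_{t\to\infty}\ \Pr[\cG\text{ is correct in round }t]\le\tfrac12
\]
on some enumeration of some language in $\cL\cup\cC$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:prune}, $\cL$ has a scheme in which each $\cL_s$ has a ladder $Y_s$. Let $\cC$ be given by Lemma~\ref{lem:added}, and fix $\cG$. We may assume that the lower limit exceeds $1/2$ on every enumeration of every language of $\cC$. Let $\cR$ consist of the pairs $(v,N)$ with $N$ finite and $\Pr[\cG(v)\in N]>1/2$.

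Take $s$ and $u$ as in Lemma~\ref{lem:diag}. Put $F=\set(u)$, and write $Y_{s,F}=(y_1,y_2,\dots)$. Since $(u,y_1,y_2,\dots)$ enumerates a language of $\cC$, there is an $n\ge1$ for which $v=(u,y_1,\dots,y_n)$ satisfies
\[
\Pr\bigl[\cG(v)\in\{y_{n+1},y_{n+2},\dots\}\bigr]>\tfrac12.
\]
By countable additivity, there is an $m>n$ such that $(v,N)\in\cR$ for $N=\{y_{n+1},\dots,y_m\}$. The ladder property gives $K'\in\cL_s$ that contains $y_1,\dots,y_n$ and avoids $N$. This language also contains $F$, so the assumption of Lemma~\ref{lem:diag} holds.

The lemma gives an enumeration of some $K\in\cL$ with infinitely many prefixes $v_k$ such that $\Pr[\cG(v_k)\notin K]>1/2$. The construction uses only the distributions of the outputs of $\cG$, so the target and the enumeration are not random.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}(b)]
On any fixed enumeration,
\begin{equation}\label{eq:fatou}
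\Pr[\cG\text{ succeeds}]=\lim_{r\to\infty}\Pr[\cG\text{ is correct in all rounds }t\ge r]
\le\liminf_{t\to\infty}\Pr[\cG\text{ is correct in round }t].
\end{equation}
Theorem~\ref{thm:rounds} therefore gives $p(\cL\cup\cC)\le1/2$. If $\cL$ is almost surely generatable, toss one fair coin to choose between an almost sure generator for $\cL$ and a generator for $\cC$. This succeeds with probability at least $1/2$ on every enumeration of a language in the union.
\end{proof}

\paragraph{The Upper Bound.}
We work with closed, and hence compact, subfamilies of $2^\cX$. Their members are allowed to be finite.

\begin{lemma}\label{lem:cover}
Every $\sigma$-ladder-free collection is contained in the union of an increasing sequence of closed ladder-free families.
\end{lemma}

\begin{proof}
Each condition in Definition~\ref{def:ladder} involves finitely many strings. Thus a ladder for the topological closure of $\cP$ is also a ladder for $\cP$. It remains to show that the union of two closed ladder-free families $\cQ$ and $\cQ'$ is ladder-free.

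Suppose that $(y_i)$ is a ladder for $\cQ\cup\cQ'$. By compactness, for each $n\ge0$ there is $Q_n\in\cQ\cup\cQ'$ such that $y_i\in Q_n$ exactly when $i\le n$. There are $n_0<n_1<\cdots$ for which all the $Q_{n_j}$ belong to the same one of the two families. The sets $Q_{n_0},Q_{n_1},\dots$ show that $y_{n_1},y_{n_2},\dots$ is a ladder for that family, a contradiction.
\end{proof}

\begin{lemma}\label{lem:core}
Let $\cQ$ be ladder-free and let $L\subseteq\cX$ be infinite. There are a finite $T\subseteq L$ and an infinite $M\subseteq L$ such that $M\subseteq^*Q$ for every $Q\in\cQ$ that contains $T$.
\end{lemma}

\begin{proof}
Suppose not, and put $M_0=L$. Given $y_1,\dots,y_n\in L$ and an infinite $M_n\subseteq L$, there is then a $Q_n\in\cQ$ containing $y_1,\dots,y_n$ for which $M_{n+1}=M_n\setminus Q_n$ is infinite. Choose $y_{n+1}\in M_{n+1}$. It differs from $y_1,\dots,y_n$, because it lies outside $Q_n$. For $m>n$ we have $y_m\in M_m\subseteq M_{n+1}$, so $y_m\notin Q_n$. Hence $(y_i)$ is a ladder for $\cQ$, a contradiction.
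\end{proof}

\begin{lemma}\label{lem:average}
Let $\cQ\subseteq2^\cX$ be closed, and let $M$ be an infinite set with $M\subseteq^*Q$ for all $Q\in\cQ$. For every $\varepsilon>0$ there is a finitely supported probability distribution $\mu$ on $M$ such that $\mu(M\setminus Q)\le\varepsilon$ for all $Q\in\cQ$.
\end{lemma}

\begin{proof}
We may assume that $\cQ\ne\emptyset$. List $M$ without repetitions as $z_1,z_2,\dots$, and define $f_j(Q)=\mathbf 1[z_j\notin Q]$. The $f_j$ are continuous functions on the compact space $\cQ$. They are bounded by one and tend to zero pointwise. By the Riesz representation theorem and dominated convergence, they tend to zero weakly in the Banach space $C(\cQ)$. Mazur's theorem states that the weak limit of a sequence in a Banach space is a norm limit of finite convex combinations of its terms \cite[Theorem 3.13]{Rud91}. Thus some finite convex combination $\sum_j\lambda_jf_j$ has supremum norm at most $\varepsilon$. Take $\mu(\{z_j\})=\lambda_j$.
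\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}(a)]
Let $\cQ_1\subseteq\cQ_2\subseteq\cdots$ cover $\cL$ as in Lemma~\ref{lem:cover}. Call a finite set $S$ \emph{$n$-good} if some infinite $M$ satisfies $M\subseteq^*Q$ for all $Q\in\cQ_n$ that contain $S$. Finite supersets of $n$-good sets are $n$-good.

In round $t$, let $n_t$ be the largest $n\le t$ for which $S_t$ is $n$-good. If there is no such $n$, output anything. Otherwise, take a set $M$ showing that $S_t$ is $n_t$-good. Apply Lemma~\ref{lem:average} to the closed family $\{Q\in\cQ_{n_t}:S_t\subseteq Q\}$, the set $M\setminus S_t$, and $\varepsilon=2^{-t}$. Output a sample from the resulting distribution. All these choices can be fixed in advance as functions of $S_t$.

Fix an enumeration of $K\in\cL$, and choose $m$ with $K\in\cQ_m$. By Lemma~\ref{lem:core}, $K$ has a finite $m$-good subset $T$. Once $t\ge m$ and $T\subseteq S_t$, we have $n_t\ge m$. Then $K$ belongs to $\cQ_{n_t}$ and contains $S_t$, so the output lies in $K\setminus S_t$ with probability at least $1-2^{-t}$. By the Borel--Cantelli lemma, almost surely only finitely many outputs are incorrect.
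\end{proof}

\begin{remark}[An Uncountable Ladder-Free Collection]\label{rem:middle}
Let $\cX=\{0,1\}^*$. For an infinite binary sequence $b$, let $K_b$ consist of the strings that are \emph{not} prefixes of $b$. The collection of all $K_b$ is uncountable, and it is closed because it is a continuous image of $\{0,1\}^\N$. Every extension of a string in $K_b$ is in $K_b$, so one example suffices for uniform generation.

Suppose that this collection had a ladder $(y_i)$. The case $n=0$ of the definition shows that the $y_i$ are pairwise comparable in the prefix order. As they are distinct, some $y_m$ with $m>1$ extends $y_1$. The case $n=1$ then requires a $K_b$ that contains $y_1$ and omits $y_m$, which is impossible. So any countable collection can be added without losing almost sure generation, while some countable collection destroys deterministic generation.
\end{remark}

\begin{remark}[A Pair That Needs No Examples]\label{rem:pair}
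Let $\cX=\Z_-\cup\Z_+$ be the nonzero integers, and let $\cL=\{K:K\supseteq\Z_-\}$, as in \cite{HKMV25}. For $s\in\{1,2\}^*$, let $\cL_s$ consist of those $K\in\cL$ that contain $j\in[|s|]$ exactly when $s_j=1$. This is a scheme. The integers exceeding both $|s|$ and all elements of $F$, listed in increasing order, form a ladder $Y_{s,F}$ for $\cL_s$. Pairwise disjointness of the $Y_{s,F}$ was used only to make intersections finite, so the lower bound holds with this choice in \eqref{eq:added}. It gives $p(\cL\cup\cC)=1/2$ for the collection $\cC$ of all languages that differ finitely from $\Z_+$.

Here $\cL$ and $\cC$ are generated without examples, by listing $\Z_-$ and $\Z_+$, respectively. This recovers \cite[Theorem 3.2]{HKMV25} and extends it to randomized generators with the optimal constant. By Theorem~\ref{thm:rand}(a), this $\cL$ is not $\sigma$-ladder-free.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:min}}\label{sec:proof-min}

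Part (a) follows from a more precise statement, in which the countable collection depends only on $\cL'$. The race in its proof adapts the longest-prefix rule for unions of uniformly generatable collections \cite{LRT25,HKMV25}.

\begin{proposition}\label{prop:race}
For every generatable $\cL'$ there is a countable $\cC$ with the following property. If $\cL$ has the EUC property and $\cL\cup\cC$ is generatable, then $\cL\cup\cL'$ is generatable.
\end{proposition}

\begin{proof}
Let $(W',\Gamma')$ be a witness system for $\cL'$, and put $\cC=\{\Gamma'(S):S\text{ finite}\}$. Given $\cL$, let $(W,\Gamma)$ be a witness system for $\cL\cup\cC$. For finite $S$, define
\[
T(S)=S\cup W(\Gamma'(S))\qquad\text{and}\qquad B(S)=\Gamma(T(S)).
\]
The set $T(S)$ is finite and $B(S)$ is infinite. Since $W(\Gamma'(S))\subseteq T(S)\subseteq\Gamma'(S)$, we also have $B(S)\subseteq\Gamma'(S)$.

Fix an enumeration of $K\in\cL\cup\cL'$. For all sufficiently large $r$,
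\begin{equation}\label{eq:test}
T(S_r)\subseteq K\quad\Longrightarrow\quad B(S_r)\subseteq K.
\end{equation}
If $K\in\cL$, this holds as soon as $W(K)\subseteq S_r$, because $S_r\subseteq T(S_r)$. If $K\in\cL'$, then $\Gamma'(S_r)\subseteq K$ as soon as $W'(K)\subseteq S_r$, and both sides of \eqref{eq:test} are true.

The generator keeps two nondecreasing counters. The first is
\[
c_t=\max\bigl(\{0\}\cup\{r\le t:T(S_r)\subseteq S_t\}\bigr).
\]
If $K\in\cL'$, then $c_t\to\infty$, since for each large $r$ the finite set $T(S_r)\subseteq K$ is eventually listed. Whenever $c_t\to\infty$, implication \eqref{eq:test} gives $B(S_{c_t})\subseteq K$ for all large $t$.

For the second counter, let $t_0$ be the first round in which $\cl_\cL(S_t)$ is infinite, if there is one, and put $A=\cl_\cL(S_{t_0})$. Set $a_t=0$ until that round occurs. From then on, let $a_t$ be the largest $a\ge0$ such that the $a$ smallest elements of $A$ lie in $S_t$. If $K\in\cL$, then $t_0$ exists by the EUC property and $A\subseteq K$, so $a_t\to\infty$. Whenever $a_t\to\infty$, we have $A\subseteq K$.

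In round $t$, output an element of $A\setminus S_t$ if $a_t>c_t$, and an element of $B(S_{c_t})\setminus S_t$ otherwise. At least one counter tends to infinity. If both do, then both options are eventually correct. If only one does, then its option is eventually correct and is eventually always chosen.
\end{proof}

For the other two parts we need a condition under which a countable collection can be added. The choice of index in the next proof is the critical-language rule of \cite{KM24}, in the form used in \cite[Corollary 5.1]{LHJG26}.

\begin{lemma}\label{lem:merge}
Let $\cL$ be generatable and let $\cC=\{L_1,L_2,\dots\}$, with repetitions allowed. Suppose that there are finite sets $T_i\subseteq L_i$ and infinite sets $B_i\subseteq L_i$ such that, for each $K\in\cL$, only finitely many $i$ satisfy both $T_i\subseteq K$ and $B_i\not\subseteq K$. Then $\cL\cup\cC$ is generatable.
\end{lemma}

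\begin{proof}
Enlarging $T_i$ within $L_i$ preserves the hypothesis. So assume that $|T_i|\ge i$, and that $T_i\not\subseteq L_j$ whenever $j<i$ and $L_i\not\subseteq L_j$. Call $i$ \emph{active} in round $t$ if $T_i\subseteq S_t\subseteq L_i$. Active indices are at most $t$.

Let $w_t$ be the output of a fixed generator for $\cL$. If no index is active, output $w_t$. Otherwise, select the largest active index $i$. Output $w_t$ if $w_t\in L_i\setminus S_t$, and an element of $B_i\setminus S_t$ if not.

Suppose that the target is $L_j$. Eventually $j$ is active, so the selected index $i$ satisfies $i\ge j$ and $T_i\subseteq L_j$. This forces $L_i\subseteq L_j$. The output lies in $L_i\setminus S_t$ and is therefore correct.

Suppose that the target is $K\in\cL$, and consider rounds late enough that $w_t$ is correct. A mistake then requires the selected index $i$ to satisfy $T_i\subseteq K$ and $B_i\not\subseteq K$. There are finitely many such $i$; fix one. If $K\not\subseteq L_i$, then $i$ is inactive from some round on. If $K\subseteq L_i$, then $w_t\in L_i\setminus S_t$, so selecting $i$ results in the correct output $w_t$. Hence there are only finitely many mistakes.
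\end{proof}

\begin{lemma}\label{lem:bounded}
Let $\cP$ be a collection with $|\cP|<\fb$, and let $L_1,L_2,\dots$ be languages. There are finite sets $T_i\subseteq L_i$ such that, for each $K\in\cP$, only finitely many $i$ satisfy both $T_i\subseteq K$ and $L_i\not\subseteq K$.
\end{lemma}

\begin{proof}
For $K\in\cP$, put $f_K(i)=\min(L_i\setminus K)$ if $L_i\not\subseteq K$, and $f_K(i)=1$ otherwise. There are fewer than $\fb$ of these functions, so one function $g$ bounds them. Take $T_i=L_i\cap[g(i)]$. If $L_i\not\subseteq K$ and $f_K(i)\le g(i)$, then $f_K(i)\in T_i\setminus K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}(b)]
The first assertion follows from Lemmas~\ref{lem:merge} and~\ref{lem:bounded}, with $B_i=L_i$.

For the second, let $\cX$ be the union of the rows $R_i=\{i\}\times\N$ for $i\ge0$. Fix an unbounded set $\mathcal F\subseteq\N^\N$ of size $\fb$, and define
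\begin{gather*}
K_f=R_0\cup\{(i,j):i\ge1,\ j\le f(i)\},\qquad \cL=\{K_f:f\in\mathcal F\},\\
\cC=\{F\cup R_i:F\subseteq\cX\text{ finite},\ i\ge1\}.
\end{gather*}
The collection $\cL$ has size $\fb$, and it is uniformly generatable because all its languages contain $R_0$. Suppose that $\cL\cup\cC$ has a witness system $(W,\Gamma)$. For finite $F$ and $i\ge1$, put
\[
h_F(i)=\max\bigl(\{1\}\cup\{j:(i,j)\in W(F\cup R_i)\}\bigr).
\]
Fix $f\in\mathcal F$ and let $F=W(K_f)$. If $h_F(i)\le f(i)$ for some $i$, then $S=F\cup W(F\cup R_i)$ is contained in both $K_f$ and $F\cup R_i$, and it contains the witnesses of both. Hence $\Gamma(S)\subseteq K_f\cap(F\cup R_i)$. This is impossible, because the right side is finite.

So each $f\in\mathcal F$ lies pointwise below one of the countably many functions $h_F$. A countable set of functions is bounded, and thus $\mathcal F$ is bounded, a contradiction. By Theorem~\ref{thm:witness}, $\cL\cup\cC$ is not generatable.
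\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}(c)]
Let $\cX=\Z_-\cup\N$ and fix a tower $(Y_\alpha)_{\alpha<\ft}$. Put $K_\alpha=\Z_-\cup Y_\alpha$ and $\cL=\{K_\alpha:\alpha<\ft\}$. All these languages contain $\Z_-$, so $\cL$ is uniformly generatable and has the EUC property.

We first show that $\cL\cup\cC$ is generatable for every $\cC=\{L_1,L_2,\dots\}$. By part (a), the same then holds with any generatable collection in place of $\cC$. Let $I$ be the set of $i$ for which $L_i\cap\Z_-$ is finite. For $i\notin I$, put $T_i=\emptyset$ and $B_i=L_i\cap\Z_-$. These $B_i$ are contained in every language of $\cL$.

For $i\in I$, the set $L_i\cap\N$ is infinite, so there is $\alpha_i<\ft$ for which $(L_i\cap\N)\setminus Y_{\alpha_i}$ is infinite. Since $\ft$ is regular and uncountable, some $\alpha<\ft$ exceeds all the $\alpha_i$. Each set $(L_i\cap\N)\setminus Y_\alpha$ is then infinite, and we choose in it an element $z_i\ge i$. Apply Lemma~\ref{lem:bounded} to $\{K_\beta:\beta<\alpha\}$, which has size less than $\ft\le\fb$, to obtain finite sets $T_i'\subseteq L_i$. For $i\in I$, put $T_i=T_i'\cup\{z_i\}$ and $B_i=L_i$.

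For $\beta<\alpha$, the language $K_\beta$ satisfies the condition of Lemma~\ref{lem:merge} by the choice of the $T_i'$. For $\beta\ge\alpha$, the set $Y_\beta\setminus Y_\alpha$ is finite, so $z_i\in K_\beta$ for only finitely many $i\in I$, and the condition holds again. Thus $\cL\cup\cC$ is generatable.

Finally, suppose that $\cL=\bigcup_n\cP_n$ with each $\cP_n$ ladder-free. For each $\beta$, choose $n_\beta$ with $K_\beta\in\cP_{n_\beta}$. Lemma~\ref{lem:core} gives a finite $F_\beta\subseteq Y_\beta$ and an infinite $M_\beta\subseteq Y_\beta$ such that $M_\beta\subseteq^*K$ for all $K\in\cP_{n_\beta}$ that contain $F_\beta$. The pair $(n_\beta,F_\beta)$ takes countably many values, so it is constant on a cofinal set $J\subseteq\ft$. Fix $\gamma\in J$. For every $\beta\in J$ we have $M_\gamma\subseteq^*K_\beta$, and hence $M_\gamma\subseteq^*Y_\beta$, since $M_\gamma\subseteq\N$. As $J$ is cofinal, $M_\gamma\subseteq^*Y_\beta$ holds for all $\beta<\ft$. This contradicts the definition of a tower.
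\end{proof}

\section{Concluding Remarks}

Among analytic collections, the failure of union-closedness found in \cite{HKMV25,BPZ26} requires nothing beyond uncountability. Randomization moves the boundary from the countable collections to the $\sigma$-ladder-free ones, and past that boundary a single coin toss is optimal against the worst countable addition.

We leave two questions open. First, an analytic collection that can be joined to \emph{every} generatable collection must be countable, and for countable collections the EUC property is sufficient. We do not know an exact criterion for countable collections. Second, our generators are information-theoretic, and it would be interesting to find representations of ladder-free collections for which the distributions of Lemma~\ref{lem:average} can be sampled efficiently.

\begin{thebibliography}{CLSWZ26}
\small

\bibitem[AFSS01]{AFSS01}
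K.~Aps\={\i}tis, R.~Freivalds, R.~Simanovskis, and J.~Smotrovs. Closedness properties in ex-identification. \emph{Theoretical Computer Science}, 268(2):367--393, 2001.

\bibitem[ALMM19]{ALMM19}
N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.

\bibitem[BB75]{BB75}
L.~Blum and M.~Blum. Toward a mathematical theory of inductive inference. \emph{Information and Control}, 28(2), 1975.

\bibitem[Ben14]{Ben14}
I.~Ben Yaacov. Model theoretic stability and definability of types, after A.~Grothendieck. \emph{Bulletin of Symbolic Logic}, 20(4), 2014.

\bibitem[Bla10]{Bla10}
A.~Blass. Combinatorial cardinal characteristics of the continuum. In \emph{Handbook of Set Theory}. Springer, 2010.

\bibitem[BPZ26]{BPZ26}
Y.~Bai, D.~Panigrahi, and I.~Zhang. Language generation in the limit: Noise, loss, and feedback. In \emph{SODA}, 2026. arXiv:2507.15319.

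\bibitem[CLSWZ26]{CLSWZ26}
Z.~Cai, S.~Li, Y.~Shen, K.~Wang, and P.~Zhang. Dense language generation made simple: Deterministic, randomized, and multi-order algorithms. arXiv:2608.01320, 2026.

\bibitem[CP25]{CP25}
M.~Charikar and C.~Pabbaraju. Exploring facets of language generation in the limit. In \emph{COLT}, 2025. arXiv:2411.15364.

\bibitem[Gol67]{Gol67}
E.~M. Gold. Language identification in the limit. \emph{Information and Control}, 10(5), 1967.

\bibitem[Gro52]{Gro52}
A.~Grothendieck. Crit\`eres de compacit\'e dans les espaces fonctionnels g\'en\'eraux. \emph{American Journal of Mathematics}, 74, 1952.

\bibitem[HKMV25]{HKMV25}
S.~Hanneke, A.~Karbasi, A.~Mehrotra, and G.~Velegkas. On union-closedness of language generation. arXiv:2506.18642, 2025.

\bibitem[Kec95]{Kec95}
A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[KM24]{KM24}
J.~Kleinberg and S.~Mullainathan. Language generation in the limit. In \emph{NeurIPS}, 2024.

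\bibitem[LHJG26]{LHJG26}
X.~Li, A.~Han, J.~Jiang, and J.~Gao. Characterizing language generation in the limit: Finite witnesses and a separation-width hierarchy. arXiv:2609.10525, 2026.

\bibitem[LRT25]{LRT25}
J.~Li, V.~Raman, and A.~Tewari. Generation through the lens of learning theory. In \emph{COLT}, 2025. arXiv:2410.13714.

\bibitem[LRT26]{LRT26}
J.~Li, V.~Raman, and A.~Tewari. On generation in metric spaces. arXiv:2602.07710, 2026.

\bibitem[MPVZ26]{MPVZ26}
F.~Mansouri, A.~F. Pour, G.~Velegkas, and S.~Zilles. Query feedback and teaching for stable and certifiable language generation. arXiv:2610.28918, 2026.

\bibitem[MSW91]{MSW91}
T.~Motoki, T.~Shinohara, and K.~Wright. The correct definition of finite elasticity: Corrigendum to identification of unions. In \emph{COLT}, 1991.

\bibitem[MT10]{MT10}
A.~W. Miller and B.~Tsaban. Point-cofinite covers in the Laver model. \emph{Proceedings of the American Mathematical Society}, 138, 2010. arXiv:0910.4063.

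\bibitem[Pit89]{Pit89}
L.~Pitt. Probabilistic inductive inference. \emph{Journal of the ACM}, 36(2), 1989.

\bibitem[PWZ26]{PWZ26}
D.~Panigrahi, F.~Wei, and I.~Zhang. Language generation beyond adversarial examples. arXiv:2612.00881, 2026.

\bibitem[Rud91]{Rud91}
W.~Rudin. \emph{Functional Analysis}. McGraw-Hill, second edition, 1991.

\bibitem[Sol94]{Sol94}
S.~Solecki. Covering analytic sets by families of closed sets. \emph{Journal of Symbolic Logic}, 59(3), 1994.

\bibitem[Wri89]{Wri89}
K.~Wright. Identification of unions of languages drawn from an identifiable class. In \emph{COLT}, 1989.

\end{thebibliography}

\appendix
\section{Further Results}

\subsection{Unions of More Than Two Collections}

For a union of $k$ generatable collections, choosing one of the $k$ generators at random succeeds with probability at least $1/k$. We show that this is optimal in general, by computing $p$ for a $k$-fold variant of the construction in \cite[Theorem 3.1]{HKMV25}.

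Fix infinite sets $A_1,\dots,A_k\subseteq\cX$, and put
\[
\cL_i=\{K\subseteq\cX:A_i\subseteq^*K\}
\qquad\text{and}\qquad
\Delta=\Bigl\{I\subseteq[k]:\ \bigcap_{i\in I}A_i\text{ is infinite}\Bigr\}.
\]
For $I\in\Delta$, let $\cG_I$ output in round $t$ the least unseen element of $\bigcap_{i\in I}A_i$ that is at least $t$. If $K\in\cL_i$ for some $i\in I$, then $\cG_I$ is correct once $t$ exceeds all elements of $A_i\setminus K$. In particular, each $\cL_i$ is non-uniformly generatable.

\begin{proposition}\label{prop:many}
For every nonempty $J\subseteq[k]$,
\[
p\Bigl(\bigcup_{i\in J}\cL_i\Bigr)=\max_{\lambda}\ \min_{i\in J}\ \Pr_{I\sim\lambda}[i\in I],
\]
where $\lambda$ ranges over probability distributions on $\Delta$. The union is generatable if and only if $J\in\Delta$.
\end{proposition}

\begin{proof}
Drawing $I\sim\lambda$ and running $\cG_I$ shows that the left side is at least the right side. For the converse, let $\cG$ succeed with probability greater than $q$ on every enumeration of every language in the union.

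A \emph{condition} is a pair $(u,N)$ consisting of a nonempty history and a finite set disjoint from $\set(u)$. A condition $(u',N')$ \emph{extends} it if $u$ is a prefix of $u'$ and $N\subseteq N'$. Say that $(u,N)$ \emph{secures} $i$ if every history $v$ that has $u$ as a prefix and avoids $N$ satisfies
\[
\Pr[\cG(v)\in A_i\setminus\set(v)]\ge q.
\]
This property, a variant of the locking sequences of \cite{BB75}, passes to extensions.

We claim that for $i\in J$ every condition has an extension that secures $i$. Suppose that $(u_1,N_1)$ has none. Given an extension $(u_r,N_r)$ of it, choose a history $v_r$ that extends $u_r$, avoids $N_r$, and violates the displayed inequality. By countable additivity, there is a finite $D_r\subseteq\cX\setminus(A_i\cup\set(v_r))$ such that
\[
\Pr[\cG(v_r)\notin\set(v_r)\cup D_r]<q.
\]
Put $N_{r+1}=N_r\cup D_r$, and obtain $u_{r+1}$ by appending to $v_r$ the least element of $A_i\setminus(N_1\cup\set(v_r))$. Since $N_{r+1}\cap A_i\subseteq N_1$, this is again a condition. The histories converge to an enumeration of a language that contains $A_i\setminus N_1$ and avoids every $D_r$. This language is in $\cL_i$, and on each prefix $v_r$ the generator is correct with probability less than $q$. By \eqref{eq:fatou}, it succeeds with probability at most $q$. This contradiction proves the claim.

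For $x\in\cX$, put $I(x)=\{i:x\in A_i\}$. Only finitely many $x$ have $I(x)\notin\Delta$. Start from a condition whose history includes all of them, and apply the claim once for each $i\in J$. This gives a condition $(u,N)$ that secures every $i\in J$. Define a random set $I$ to be $I(\cG(u))$ if $\cG(u)\notin\set(u)$, and $\emptyset$ otherwise. It takes values in $\Delta$ and contains each $i\in J$ with probability at least $q$. The formula follows.

If $J\in\Delta$, then $\cG_J$ generates from the union. Conversely, if the union is generatable, then the maximum equals one. Some $I\in\Delta$ then contains $J$, and so $J\in\Delta$.
\end{proof}

\begin{remark}[Every Pattern Occurs]
Every family $\Delta$ of subsets of $[k]$ that is closed under subsets and contains all singletons arises in this way: take $\cX=\Delta\times\N$ and $A_i=\{(I,n):i\in I\}$. For $1\le r\le k$, the sets of size at most $r$ give $k$ collections such that any $r$ of them have a generatable union, while the full union has $p=r/k$. The case $r=1$ shows that $1/k$ is optimal. The case $r=k-1$ shows that, for every $k\ge2$, generatability of all proper subunions does not imply generatability of the full union. For identification of functions in the limit, such an implication does hold once $k$ is large enough \cite{AFSS01}.
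\end{remark}

\end{document}
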